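# A Sharp Distribution-Free Guarantee for Timeout-Based Offloading in Mobile Edge Cloud Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device that computes status updates can abort a slow local computation and send a fresh update to a mobile edge cloud (MEC). The optimal rule depends on the age of information at the monitor, but a fixed timeout is much simpler to implement. We determine the worst-case loss of such timeouts in a system that processes one update at a time and never idles. Local service times are i.i.d. with an arbitrary distribution. MEC latencies are i.i.d., independent of the service times, and have positive mean and finite variance. For every positive budget on the frequency of MEC use, the average age achievable by mixing two fixed timeouts is at most 3/2 times the optimum. The constant is sharp, even for two-point service times and unit MEC latency. The same factor holds for several edge servers with separate budgets, using one more timeout than there are servers, provided the optimal age is at least twice each mean latency. All results hold in both continuous and slotted time.

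## I. Introduction

The running time of a machine learning model can vary widely with its input. When the model supplies a monitor with status updates, one slow input can leave the monitor with stale information. A mobile edge cloud (MEC) offers a remedy, since the device can drop that input and have a fresh one processed remotely. Each use of the MEC costs money, energy or privacy. The device therefore faces a tradeoff between MEC usage and the age of information (AoI) [2].

Sathyavageeswaran, Yates, Sarwate and Mandayam [1] studied this tradeoff for geometric local service and a MEC that takes one slot. Their optimal policy depends on both the age and the elapsed service time. Their numerical results show that a *service threshold policy*, a fixed timeout that ignores the age, comes very close to the optimal tradeoff. They left an approximation guarantee as an open question, and listed realistic MEC latency and multiple edge servers as further directions.

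Fixed timeouts are better understood when an aborted job restarts on the same server. Luby et al. [3] showed that they minimize expected completion time, and Champati et al. [4] showed that they minimize average peak age. For average age, Arafa et al. [5] combined a fixed cutoff with the waiting policies of [6], [7]. Li et al. [8], [9] proved that a constant cutoff is optimal for exponential service, and found numerically that the optimal cutoff depends on the age for other distributions. Age-dependent server selection without preemption is analyzed in [10], [11]. We know of no published approximation guarantee for the offloading problem of [1].

In this work we give a guarantee that is sharp over all service distributions. We keep the control model of [1] and allow arbitrary i.i.d. service times and independent i.i.d. MEC latencies with positive mean and finite variance. At every positive MEC budget, mixtures of two service thresholds are within a factor 3/2 of the optimal age, and no smaller constant is valid (Theorem 1). The worst case is a mixture of very easy and very hard inputs. On it the age threshold policy beats every service threshold policy, which reverses the ranking observed in [1]. We also extend the guarantee to several edge servers when the optimal age is at least twice each mean latency (Theorem 2).

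## II. System Model and Problem Formulation

**Notation.** We write $x^+=\max(x,0)$, and $E[X;\mathcal A]=E[X\mathbf 1_{\mathcal A}]$ for an event $\mathcal A$.

The system has a generate-at-will source, a scheduler, a local server, a MEC and a monitor. Local service times $Z_i\in(0,\infty]$ are i.i.d. copies of $Z$. MEC latencies $W_i\ge0$, which may include the round trip, are i.i.d. copies of $W$ and are independent of the service times. We assume $w=E[W]>0$ and $E[W^2]<\infty$. No moment of $Z$ needs to be finite.

### A. Scheduler Actions

A *cycle* is the interval between two deliveries. At the start of cycle $i$, the age is $Y_i$ and a fresh update enters local service. The scheduler may abort it at any time, including immediately, and send a fresh update to the MEC. As in [1], the system never idles, one update is processed at a time, and MEC jobs run to completion.

During local service the scheduler learns only that the job has not finished. A causal policy $f$ therefore amounts to choosing a deadline $T_i\in[0,\infty]$ at the start of each cycle, using the history and an independent random seed. A similar reduction is used in [8]. The cycle length and the next starting age are

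$$
(S_i,Y_{i+1})=\begin{cases}(Z_i,\;Z_i)&\text{if } Z_i\le T_i,\\ (T_i+W_i,\;W_i)&\text{if } Z_i>T_i.\end{cases}\tag{1}
$$

The initial age $Y_1$ is a finite constant. The age $A(u)$ grows at unit rate within a cycle, so cycle $i$ has area $Y_iS_i+S_i^2/2$.

In the *slotted model*, $Z$, $W$ and $Y_1$ take positive integer values (with $Z=\infty$ still allowed), and finite deadlines are integers. The model of [1] is the slotted model with geometric $Z$ and $W\equiv1$.

### B. Problem Formulation

Let $U(h)$ count the offloads begun before time $h$. The average age and the MEC frequency of a policy $f$ are

$$
\Delta_f=\limsup_{h\to\infty}\frac1hE\int_0^hA(u)\,du,\qquad p_f=\limsup_{h\to\infty}\frac{E[U(h)]}h .\tag{2}
$$

The optimal tradeoff is

$$
\Delta^*(p)=\inf\{\Delta_f:p_f\le p\}.
$$

We also consider the cost $\Delta_f+\lambda p_f$ of [1], where $\lambda\ge0$ is the price of an offload.

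## III. Heuristic Policies

### A. Service Threshold Policy

This policy uses the same finite deadline $t$ in every cycle. Define

$$
b_t=P(Z>t),\quad m_t=E[Z;Z\le t],\quad \ell_t=E[\min(Z,t)]=m_t+tb_t,\quad x_t=t+w .
$$

Let $E_t$ denote expectation over one cycle with deadline $t$, length $S$ and delivered age $Y$. Put

$$
s_t=E_t[S]=m_t+b_tx_t=\ell_t+b_tw,\qquad r_t=E_t[Y]=s_t-tb_t,\qquad q_t=\tfrac12E_t[S^2].\tag{3}
$$

Under this policy $Y_i$ and $S_i$ are independent. The standard renewal calculation [1], [2] gives the age and frequency

$$
\Delta_t=r_t+\frac{q_t}{s_t},\qquad p_t=\frac{b_t}{s_t}.\tag{4}
$$

A *mixture* draws its threshold once, at time zero, from a finite set. It achieves the corresponding convex combination of the pairs (4), as in time sharing. Let $\Delta_{\rm ST}(p)$ be the infimum of the age over mixtures with frequency at most $p$.

Two thresholds suffice, because choosing the weights is a linear program with two constraints. The function $\Delta_{\rm ST}$ is convex and nonincreasing. It is finite for $p>0$, since $p_t\le1/x_t$.

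### B. Age Threshold Policy

This policy offloads when the age reaches a level $a^*$, so $T_i=(a^*-Y_i)^+$. It can be substantially better than any service threshold.

**Proposition 1.** *Consider slotted instances with $W\equiv1$ and two-point $Z$. The following hold even if service thresholds may be real numbers.*

1. *For every $\varepsilon>0$, some instance and some $p>0$ satisfy $\Delta_{\rm ST}(p)\ge(3/2-\varepsilon)\Delta^*(p)$.*
2. *For some instance and some $\lambda$, every service threshold costs more than $1.359$ times the optimal cost.*

*Proof.* Fix $\nu\in(0,1/2]$. Let $Z=L$ with probability $\nu$ and $Z=1$ otherwise, where $L\to\infty$ through the integers. Put $c=\nu+1/2$ and $\lambda=c^2L^2/2$.

Let $f$ be the age threshold policy with $a^*=L+1$. From age $1$, it completes a geometric number of short jobs and then one long job. It gives the next job one slot, offloads with probability $\nu$, and returns to age $1$. This renewal period has mean length $L+O(1)$ and mean area $L^2/2+O(L)$. Hence

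$$
\Delta_f=L/2+O(1),\qquad \lambda p_f=\nu c^2L/2+O(1).
$$

Every service threshold costs at least $cL-O(1)$, uniformly in $t$:

- If $t<1$, the cost is at least $x_t/2+\lambda/x_t\ge cL$.
- If $1\le t<L$, put $u=x_t+(1-\nu)/\nu$. The cost is at least $(x_t^2/2+\lambda)/u\ge u/2+\lambda/u-1/\nu\ge cL-1/\nu$.
- If $t\ge L$, the cost is $E[Z]+E[Z^2]/(2E[Z])=cL+O(1)$.

For $\nu=1/2$, it follows that $\Delta_{\rm ST}(p_f)\ge L-\lambda p_f-O(1)=3L/4-O(1)$. This proves the first claim. For $\nu=2/5$, the ratio of costs is asymptotically at least $2c/(1+\nu c^2)=450/331>1.359$. ∎

## IV. Near-Optimality of the Service Threshold Policy

We now show that the first example in Proposition 1 is the worst case.

**Theorem 1.** *Under the assumptions of Section II, the following hold in continuous time and in the slotted model.*

1. *For every $\lambda\ge0$ and every causal policy $f$,*
$$
\inf_t(\Delta_t+\lambda p_t)\le\tfrac32\Delta_f+\lambda p_f .\tag{5}
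$$
2. *For every $p>0$,*
$$
\Delta^*(p)\le\Delta_{\rm ST}(p)\le\tfrac32\Delta^*(p).
$$

*In neither statement can $3/2$ be replaced by a smaller constant.*

By (4), the statement that every service threshold costs at least $G$ is equivalent to

$$
D_t:=r_ts_t+q_t+\lambda b_t-Gs_t\ge0\quad\text{for all }t.\tag{6}
$$

Since $r_ts_t\le2q_t$, simply discarding the starting ages would give a factor 3. To reach 3/2, we use (6) to construct a subsolution of the average cost optimality equation. Lower bounds from subsolutions are standard [12]; the work lies in the construction.

**Lemma 1.** *Suppose $\lambda\ge0$, $G>0$, and (6) holds for all real $t\ge0$. Then there is $\sigma>0$ such that*
$$
\varphi(y)=\sigma^2-\big((\sigma-y/2)^+\big)^2
$$
*satisfies, for all finite $y,\tau\ge0$,*
$$
\tfrac32(ys_\tau+q_\tau)+\lambda b_\tau-Gs_\tau+E_\tau[\varphi(Y)]-\varphi(y)\ge0 .\tag{7}
$$

**Lemma 2.** *If (7) holds for all starting ages and finite deadlines allowed by the model, then $\frac32\Delta_f+\lambda p_f\ge G$ for every causal policy $f$.*

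Lemma 1 is proved in Sections IV-A to IV-D, and Lemma 2 in Appendix A. Appendix C gives the version of Lemma 1 needed for the slotted model.

*Proof of Theorem 1.* Let $G=\inf_t(\Delta_t+\lambda p_t)$, which we may assume is positive. The two lemmas give (5).

For the second statement, let $-\lambda\le0$ be a subgradient of $\Delta_{\rm ST}$ at $p$. For every $t$,
$$
\Delta_t+\lambda p_t\ge\Delta_{\rm ST}(p_t)+\lambda p_t\ge\Delta_{\rm ST}(p)+\lambda p .
$$
If $p_f\le p$, then (5) gives $\Delta_{\rm ST}(p)\le\frac32\Delta_f$.

Proposition 1 shows that the second statement is sharp. A smaller constant in (5) would carry over to the second statement, so (5) is sharp as well. ∎

### A. Preliminary Reductions

For any $\sigma>0$, the function $\varphi$ is nondecreasing, and

$$
\psi(y):=\varphi(y)+y^2/4=\sigma y+\big((y/2-\sigma)^+\big)^2\tag{8}
$$

is convex and at least $\sigma y$.

Replace $W$ by the constant $w$, and $\lambda$ by $\lambda+\operatorname{Var}(W)/2$. This leaves every $D_t$ unchanged. It lowers the left side of (7) by $b_\tau(E[\psi(W)]-\psi(w))\ge0$. **We may therefore assume $W\equiv w$ in proving Lemma 1.** A cycle with deadline $t$ then has $S\le x_t$.

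Fix $\tau$, and write $b,m,\ell,x,s,r,q,D$ for the quantities with subscript $\tau$. Maximizing $\varphi(y)-\frac32ys$ over $y\ge0$ shows that (7) is equivalent to

$$
B:=\tfrac32q+\lambda b-Gs+E_\tau[\varphi(Y)]\ \ge\ \big((\sigma-\tfrac32s)^+\big)^2 .\tag{9}
$$

We have $B=D-rs+E_\tau[\psi(Y)]+\frac14E_\tau[S^2-Y^2]$. Also $E_\tau[S^2-Y^2]=b\tau(\tau+2w)\ge(s-r)s$. Thus

$$
B\ge D+r(\sigma-s)+\tfrac14(s-r)s .\tag{10}
$$

The next lemma extracts information about $\tau$ from (6) at a later deadline.

**Lemma 3.** *Let $t\ge\tau$, $c\ge s_t$ and $t<2(G-c)$. If $D_t\ge0$, then*
$$
\Gamma:=x_t^2/2-Gx_t+cw+\lambda\ge0
$$
*and*
$$
D+r(c-s)\ge b(t-\tau)\Big(G-\frac{x+x_t}2\Big).\tag{11}
$$

*Proof.* The function $k(z)=z^2/2-(G-c)z$ is negative on $(0,t]$, and
$$
0\le D_t+r_t(c-s_t)=E[k(Z);Z\le t]+b_t\Gamma .
$$
Since $Z>0$, this forces $b_t>0$ and $\Gamma\ge0$. Consequently $E[k(Z);Z\le\tau]+b\Gamma\ge0$. This last expression is the left side of (11) minus its right side. ∎

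In the following lemmas we write
$$
G=\gamma+\sigma,\qquad 0<\sigma\le2\gamma .
$$
We choose this split in Section IV-D.

### B. Cycles of Mean Length at Most σ

**Lemma 4.** *Inequality (9) holds if $\sigma/2\le s\le\sigma$. It also holds if $s<\sigma/2\le m+b\gamma$.*

*Proof.* In the first case, (6) and (10) give $B\ge s\min(\sigma-s,s/4)\ge0$. This suffices when $s\ge2\sigma/3$. Otherwise the minimum is $s/4$, and (9) follows from $0<\sigma-\frac32s\le s/2$.

In the second case, $m+bx<m+b\gamma$, so $b>0$. Put $v=\sigma-2s$ and $t=\tau+v/b$. Then
$$
\frac{x+x_t}2=\frac{\sigma/2-m}{b}\le\gamma ,
$$
and in particular $t<2\gamma$. Raising the deadline from $\tau$ to $t$ lengthens a cycle by at most $(t-\tau)\mathbf 1_{\{Z>\tau\}}$, so $s_t\le s+v=\sigma-s$. Lemma 3 with $c=\sigma-s$ gives $D+rv\ge v\sigma$. We need only the weaker bound

$$
D+rv\ge v(\sigma-s).\tag{12}
$$

Substituting (12) in (10),
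$$
B\ge v(\sigma-s)+rs+\tfrac14(s-r)s\ge(\sigma-2s)(\sigma-s)+\tfrac14s^2=(\sigma-\tfrac32s)^2 .\qquad∎
$$

### C. Cycles of Mean Length Greater Than σ

When $s>\sigma$, inequality (9) asks only for $B\ge0$. Define
$$
g(z)=\frac{z^2}2-\gamma z,\qquad R=E[g(Z);Z\le\tau],\qquad n(z)=\frac34z^2-Gz+\varphi(w)+\lambda .
$$
Separating local completions from offloads and using (8) gives

$$
B\ge R+b\,n(x).\tag{13}
$$

**Lemma 5.** *Let $s>\sigma$ and $a=(2\gamma-w)^+$. Then $B\ge baw/4\ge0$ under either of these conditions:*

*(a) $\sigma=2\gamma$.*

*(b) There are $u\le\tau$ and $\bar x\ge\gamma$ with $m_u+b_u\bar x\le\sigma/2$, and either $w\le\gamma$ or $\bar x\ge x_u$.*

*Proof.* Put $d=x-2\gamma$. We first check that $d>0$. Under (a), $x\ge s>2\gamma$. Under (b), $x\le2\gamma$ would imply $s\le m_u+2\gamma b_u\le\sigma$.

Expanding $n$ about $2\gamma$ gives
$$
n(x)=\tfrac34d^2+(2\gamma-\sigma)d+\gamma^2-2\gamma\sigma+\varphi(w)+\lambda .
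$$
Since $\varphi(w)\ge\varphi(2\gamma-a)\ge\sigma(2\gamma-a)-(2\gamma-a)^2/4$, we obtain

$$
n(x)\ge\tfrac34d^2+\gamma a-\tfrac14a^2+(\lambda-\sigma a).\tag{14}
$$

We also have a lower bound on the price:

$$
\lambda\ge\sigma a\qquad\text{if }a=0\text{ or }s_a\le\sigma .\tag{15}
$$

For $a>0$, this is the conclusion $\Gamma\ge0$ of Lemma 3, applied with $c=\sigma$ and both deadlines equal to $a$. Here $x_a=2\gamma$ and $a<2\gamma$.

*Condition (a).* If $a>0$, then $s_a\le x_a=\sigma$, so (15) always applies. Note that $\gamma a-a^2/4=a^2/4+aw/2$ and $\tau\le d+a$. By (14),
$$
n(x)\ge\tfrac34d^2+\tfrac14a^2+\tfrac12aw\ge\tfrac12d(d+a)+\tfrac12aw\ge\tfrac12d\tau+\tfrac12aw .
$$
Let $\hat\tau=\min(\tau,2\gamma)$. For $0\le z\le\tau$ we have $g(z)\ge\hat\tau(z-2\gamma)/2$. Hence
$$
R\ge\tfrac12\hat\tau(s-2\gamma-bd)\ge-\tfrac12bd\tau .
$$
Now (13) gives $B\ge baw/2$.

*Condition (b).* Use $g(z)\ge-\gamma z$ for $z\le u$, and $g(z)\ge\gamma(z-2\gamma)$ for $u<z\le\tau$. Since $s>\sigma$ and $b_u\ge b$,
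$$
R\ge\gamma\big[s-bd-2(m_u+\gamma b_u)\big]\ge\gamma b\big[2(\bar x-\gamma)-d\big].
$$
Combine this with (13), (14) and $\frac34d^2-\gamma d\ge-\gamma^2/3$. The result is $B\ge b(C-\gamma^2/3)$, where
$$
C=\gamma a-\tfrac14a^2+(\lambda-\sigma a)+2\gamma(\bar x-\gamma).
$$
Since $aw\le\gamma^2$, it is enough to show that $C\ge3\gamma^2/4$. There are three cases.

- Suppose $w\le\gamma$, so that $\gamma\le a<2\gamma$. Under deadline $a$ we have $S\le2\min(Z,\gamma)$. Thus $s_a\le2(m_u+\gamma b_u)\le\sigma$. By (15), $C\ge\gamma a-a^2/4\ge3\gamma^2/4$.
- Suppose $w>\gamma$ and $u\le a$. Either $a=0$ or $s_a\le m_u+2\gamma b_u\le\sigma$, so (15) applies. Also $\bar x\ge w\ge2\gamma-a$ and $a<\gamma$. Hence $C\ge2\gamma^2-\gamma a-a^2/4\ge3\gamma^2/4$.
- Suppose $w>\gamma$ and $u>a$. Then $\bar x\ge a+w\ge2\gamma$, while $\lambda-\sigma a\ge-2\gamma a$. Again $C\ge2\gamma^2-\gamma a-a^2/4\ge3\gamma^2/4$. ∎

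One situation remains. If the MEC is slow, an earlier deadline can make the mean cycle longer, because it aborts jobs that would have finished quickly.

**Lemma 6.** *If $s>\sigma$ and $s_u\le\sigma/2$ for some finite $u>\tau$, then $B\ge0$.*

The proof is in Appendix B.

### D. Choosing σ

*Proof of Lemma 1.* For $\gamma\ge0$, let
$$
\omega(\gamma)=\min\Big\{\gamma,\ \inf_{u\ge0}\big[m_u+b_u\max(\gamma,x_u)\big]\Big\}.
$$
This function is nondecreasing and 1-Lipschitz, and $\ell_\gamma\le\omega(\gamma)\le\gamma$. We can therefore choose $\gamma$ and $\sigma$ so that

$$
\gamma+2\omega(\gamma)=G,\qquad\sigma=2\omega(\gamma).\tag{16}
$$

Then $0<\sigma\le2\gamma$. We verify (9) for each $\tau$.

If $s<\sigma/2$, then $m+b\max(\gamma,x)\ge\sigma/2>m+bx$. This forces $m+b\gamma\ge\sigma/2$. So Lemma 4 covers every $\tau$ with $s\le\sigma$.

Now let $s>\sigma$. If $\sigma=2\gamma$, Lemma 5(a) applies. Otherwise the infimum defining $\omega(\gamma)$ equals $\sigma/2$. Take $\varepsilon>0$ so small that $\sigma'=\sigma+\varepsilon$ and $\gamma'=\gamma-\varepsilon$ satisfy $\sigma'<\min(s,2\gamma')$. There is a finite $u$ with
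$$
m_u+b_u\max(\gamma',x_u)\le\sigma'/2 .
$$
For the split $G=\gamma'+\sigma'$, Lemma 5(b) applies if $u\le\tau$, with $\bar x=\max(\gamma',x_u)$. Lemma 6 applies if $u>\tau$. Thus $B\ge0$ with $\sigma'$ in place of $\sigma$. Since $B$ is continuous in $\sigma$, letting $\varepsilon\downarrow0$ completes the proof. ∎

### E. Multiple Edge Servers and Multiple Users

Suppose there are $K$ edge servers with independent latency sequences. Each satisfies the assumptions of Section II, and server $j$ has mean latency $w_j$. In each cycle the scheduler chooses a deadline and a server. Server $j$ may be used with frequency at most $p_j>0$.

A service threshold policy now fixes one deadline and one server. Define $\Delta^*(\mathbf p)$ and $\Delta_{\rm ST}(\mathbf p)$ as before. Mixtures of $K+1$ such policies suffice.

**Theorem 2.** *In continuous time and in the slotted model,*
$$
\Delta_{\rm ST}(\mathbf p)\le\tfrac32\max\Big\{\Delta^*(\mathbf p),\ 2\max_jw_j\Big\}.
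$$

*Proof.* We may assume $\Delta_{\rm ST}(\mathbf p)>3\max_jw_j$. Let $-\boldsymbol\lambda$ be a subgradient of $\Delta_{\rm ST}$ at $\mathbf p$, and put $G=\Delta_{\rm ST}(\mathbf p)+\boldsymbol\lambda\cdot\mathbf p$. Then (6) holds for each server $j$ at price $\lambda_j\ge0$.

We need a single $\sigma$ for which (7) holds at every server. Choose
$$
\gamma+2\ell_\gamma=G,\qquad\sigma=2\ell_\gamma .
$$
Then $\sigma\le2\gamma$ and $w_j\le G/3\le\gamma$. Fix a server, reduce it to constant latency $w$ as in Section IV-A, and fix $\tau$.

- If $s\le\sigma$, Lemma 4 applies, because $m+b\gamma\ge\ell_\gamma=\sigma/2$.
- If $s>\sigma$ and $\tau\ge\gamma$, Lemma 5(b) applies with $u=\bar x=\gamma$.
- If $s>\sigma$ and $\tau<\gamma$, then $bw=s-\ell>\sigma/2\ge\ell\ge b\tau$, so $\tau<w$. Also $s_w\le2\ell_w\le\sigma$. Apply Lemma 3 with $t=w$ and $c=\sigma$. Since $2w\le G$, it gives $D+r(\sigma-s)\ge0$. By (10), $B\ge0$.

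The proof of Lemma 2 now gives $\frac32\Delta_f+\boldsymbol\lambda\cdot\mathbf p\ge G$ for every policy $f$ that meets the budgets. Hence $\Delta_{\rm ST}(\mathbf p)\le\frac32\Delta_f$. The slotted case is covered in Appendix C. ∎

Theorem 1 also bounds the benefit of coordinating users under average usage constraints.

**Corollary 1.** *Consider finitely many devices, each as in Section II, with mutually independent service and latency sequences and no queueing between them. Suppose a central scheduler gives device $j$ age $\Delta_j$ at MEC frequency at most $p_j>0$. For every $\varepsilon>0$, each device can on its own mix two service thresholds to obtain age at most $\frac32\Delta_j+\varepsilon$ at frequency at most $p_j$.*

*Proof.* Regard the other devices' service times and latencies as part of the random seed of device $j$. The central scheduler then induces a causal policy for that device, and Theorem 1 applies. ∎

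## V. Conclusions and Future Work

For the control model of [1], with arbitrary i.i.d. service times and independent i.i.d. MEC latencies of positive mean and finite variance, the worst-case age ratio of mixed service thresholds at a given positive budget is exactly 3/2. Formula (4) therefore determines the optimal tradeoff to within this factor. It requires only the service distribution and two moments of the latency. For a particular distribution the loss can be much smaller, as the numerical results of [1] indicate.

Several questions remain. For the combined cost $\Delta+\lambda p$, our results place the worst-case ratio between 1.359 and 3/2 but do not determine it. We do not know whether the latency term in Theorem 2 can be removed. Idling, correlated inputs and contention at the MEC lie outside the model.

## Appendix

### A. Proof of Lemma 2

Here $W$ has its original distribution. We may assume $\Delta_f<\infty$.

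Fix an integer $h\ge1$. Shorten the deadlines so that a job still in local service at time $h$ is aborted then. This leaves the path before $h$ unchanged. Let $N$ count the cycles that start before $h$; all of them now have finite deadlines. Since $S_i\ge\min(Z_i,W_i)$, comparison with a renewal process gives $E[N]=O(h)$.

The event $\{i\le N\}$ is known when cycle $i$ starts. We can therefore sum (7) over these cycles and take expectations. The $\varphi$ terms telescope, and $0\le\varphi\le\sigma^2$. If $\xi_h$ is the area of cycle $N$ after time $h$, then

$$
\tfrac32E\int_0^hA(u)\,du+\tfrac32E[\xi_h]+\lambda\big(E[U(h)]+1\big)\ge Gh-\sigma^2 .\tag{17}
$$

We claim that $\sum_{h=1}^HE[\xi_h]=o(H^2)$. There are two contributions.

First, an offload may begin at time $h$. Its latency is independent of the past, so it contributes at most $wE[A(h-)]+E[W^2]/2$. The age jumps only downward, so $A(h-)\le\int_{h-1}^hA(u)\,du+1/2$. These terms sum to $O(H)$.

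Second, an earlier offload of the original policy may be in progress at time $h$. Suppose it began at age $\alpha$ and has latency $W$. It contributes at most $\alpha W+W^2/2$, for at most $\min(W+1,H)$ values of $h$. Each latency is independent of the history at its start. The expected total is therefore at most
$$
E[W(W+1)]\;E\Big[\sum\alpha\Big]+\tfrac12E\big[W^2\min(W+1,H)\big]\,E[U(H)],
$$
where the sum is over offloads begun before $H$. The first term is $O(H)$, because
$$
E[\min(W,1)]\;E\Big[\sum\alpha\Big]\le E\int_0^{H+1}A(u)\,du=O(H).
$$
The second term is $o(H^2)$, by dominated convergence and $E[U(H)]=O(H)$. This proves the claim.

Sum (17) over $h\le H$, divide by $H^2/2$, and let $H\to\infty$. The result is $\frac32\Delta_f+\lambda p_f\ge G$.

With finitely many servers, bound $S_i$ below by the minimum of $Z_i$ and all the potential latencies, and apply the two estimates to each server. ∎

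### B. Proof of Lemma 6

By (13), it suffices to derive a contradiction from

$$
R+b\,n(x)<0.\tag{18}
$$

Since $\ell\le\ell_u\le\sigma/2$, we have $bw=s-\ell>\ell\ge b\tau$. Thus $b>0$ and $w>\tau$. If $R>0$, then $\tau>2\gamma$, so $x>4\gamma\ge4G/3$ and $n(x)\ge0$. This contradicts (18). Hence $R\le0$.

*A comparison deadline.* The function $z\mapsto2\ell_z+wb_z$ is lower semicontinuous. Let $t$ minimize it on $[\tau,u]$. Then

$$
s_t+\ell_t=2\ell_t+wb_t\le2s_u\le\sigma .\tag{19}
$$

Put $\delta=t-\tau$ and $\beta=b_t$, and define
$$
\kappa=\int_\tau^t(b_z-\beta)\,dz,\qquad Q=\int_\tau^t(z-\tau)b_z\,dz .
$$
Minimality gives $2(\ell_t-\ell_z)\le w(b_z-\beta)$ for $z\in[\tau,t]$. Integrating this inequality, and using $b_z\ge\beta$,

$$
\beta\delta^2\le2Q\le w\kappa .\tag{20}
$$

*Moments under this deadline.* Write $E'[X]=E_t[X;Z>\tau]$ and $V=S-\tau$. By (20),
$$
E'[V]=\kappa+\beta\delta+\beta w\ge\beta(\delta^2/w+\delta+w)\ge3\beta\delta,
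$$
$$
E'[V^2]=2Q+2\beta\delta w+\beta w^2\le w\big(E'[V]+\beta\delta\big).
$$
Also $E'[V]=s_t-\ell<s-\ell=bw$.

Let $M=E'[S]=b\tau+E'[V]>0$ and $\rho=\beta\delta/M$. Then $\beta x\le M\le bx$ and $0\le\rho\le1/3$. Moreover,
$$
E'[S^2]=b\tau^2+2\tau E'[V]+E'[V^2]\le(x+\rho w)M,\qquad E'[Y]=M-\beta t\le(1-\rho)M .
$$

*Applying (6).* Split $D_t$ according to whether $Z\le\tau$. Since $s_t\le\sigma$,
$$
0\le D_t\le R+M\Big[\frac x2+\frac{\rho w}2+(1-\rho)s_t-G+\frac\lambda x\Big].
$$
From $R\le0$, $M\le bx$ and (18), we get $R\le MR/(bx)<-M\,n(x)/x$. Substituting this cancels both $G$ and $\lambda$, and leaves

$$
\frac x4+\frac{\varphi(w)}x<\rho\,\frac w2+(1-\rho)s_t .\tag{21}
$$

We show that (21) is impossible.

*Case $w\le2\sigma$.* Here $\varphi(w)=\sigma w-w^2/4\ge w^2/4$. The left side of (21) is at least $\sqrt{\varphi(w)}\ge w/2$. It is also at least $(w^2/4+\varphi(w))/x=\sigma w/x$.

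Since $\ell\ge b\tau$, we have $\ell x\ge\tau(\ell+bw)\ge\tau\sigma$. By (19), $s_t\le\sigma-\ell\le\sigma w/x$. So the left side of (21) is at least $\max(w/2,s_t)$, a contradiction.

*Case $w>2\sigma$.* Here $\varphi(w)=\sigma^2$ and $x\ge w>2\sigma$. The left side of (21) is therefore at least $w/4+\sigma^2/w$.

We have $\ell_t\ge m+\beta\delta\ge\rho(m+M)=\rho s_t$. By (19), $s_t\le\sigma/(1+\rho)$. For $\rho\le1/3$ we also have $(1-\rho)/(1+\rho)\le1-3\rho/2$. Hence the right side of (21) is at most
$$
\frac{\rho w}2+\Big(1-\frac{3\rho}2\Big)\sigma\le\max\Big\{\sigma,\ \frac w6+\frac\sigma2\Big\}\le\frac w4+\frac{\sigma^2}w .
$$
The last step uses $w/4+\sigma^2/w\ge\sigma$ and $w/12+\sigma^2/w\ge\sigma/\sqrt3$. This is again a contradiction. ∎

### C. The Slotted Model

Now (6) is known only at integer $t$, and we must prove (7) for integer $\tau$ and $y\ge1$. We keep the same choices of $\gamma$ and $\sigma$. After the reduction to constant latency, $w\ge1$ and $s\ge1$. In both theorems $G\ge3/2$, so $\gamma\ge1/2$ and $\sigma\ge2\ell_\gamma\ge1$.

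The proofs use (6) at a possibly noninteger deadline in four places.

*1) The second case of Lemma 4.* Replace $t$ by $t'=\lceil t\rceil$. Put $v'=b(t'-\tau)\in[v,v+1]$ and $c=s+v'$. Then $s_{t'}\le c\le\sigma$ and $t'<x_t<2\gamma$. Also $(x+x_{t'})/2\le\gamma+1/2$. Lemma 3 gives
$$
D\ge v'(\sigma-\tfrac12-r).
$$
The last factor is positive, because $\sigma>2s\ge r+1$. Hence $D+rv\ge v(\sigma-\frac12)\ge v(\sigma-s)$. This is (12), so Lemma 4 still holds.

*2) The minimizer in Lemma 6.* The function $2\ell_z+wb_z$ is nondecreasing on each interval $[k,k+1)$ with $k$ an integer. Its minimizer on $[\tau,u]$ can therefore be taken to be an integer.

*3) The last case of Theorem 2.* Use $t=\lfloor w\rfloor$. We still have $t\ge\tau$ and $s_t\le s_w\le\sigma$.

*4) The price bound (15).* Suppose $a>0$ and $s_a\le\sigma$. Write $t=\lfloor a\rfloor=a-\theta$. Then $s_t\le s_a\le\sigma$. The conclusion $\Gamma\ge0$ of Lemma 3, with $c=\sigma$, gives
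$$
\lambda\ge\sigma a-\theta(\sigma-\gamma)-\frac{\theta^2}2\ge\sigma a-\frac\sigma2-\frac14-\frac{aw}4 .
$$
Here we used $\sigma\le2\gamma$ and $\theta^2\le\min(1,aw)$.

The price enters the proof of Lemma 5 only through the term $b(\lambda-\sigma a)$. That lemma had a margin of $baw/4$, so it now gives $B\ge-\sigma/2-1/4$. This bound survives the limit $\varepsilon\downarrow0$ in Section IV-D.

The weaker bound is enough, because $s>\sigma$ in Lemma 5 and we only need $y\ge1$. Since $\varphi'\le\sigma$,
$$
\tfrac32ys-\varphi(y)\ge\tfrac32\sigma-\varphi(1)=\frac\sigma2+\frac14 .
$$
Adding the two bounds gives (7). ∎
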